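\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Sensing Mutual Information with Gaussian Signals: A Short Proof with an Explicit Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mutual information offers a common metric for the two tasks of an integrated sensing and communication system. For a Kronecker-correlated Gaussian target response probed by $K$ complex Gaussian streams over $N_S\geq K$ frames, Xie \emph{et al.} approximated the sensing mutual information by a closed-form sum over $K$ receive modes, with a stated remainder $\mathcal{O}(1/N_S)$. Their derivation invokes a random matrix theorem whose proof needs variance estimates and a stability analysis. This paper gives a short, self-contained proof that needs neither. One Gaussian integration by parts, with a suitable weight, expresses the error exactly and bounds it by $\tr(\mathbf{G}^3)/(3N_S^2)$, where $\mathbf{G}$ is the signal-to-noise matrix. This gives the remainder $\mathcal{O}(1/N_S)$ when the total transmit power and the noise-normalized channel correlation are bounded. A matching lower bound at low signal-to-noise ratio shows that the constant $1/3$ is optimal. It also shows that the original statement, which specifies no normalization, does require one.
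\end{abstract}

\section{Introduction}

In integrated sensing and communication (ISAC), one waveform both carries data and probes the environment, so it is convenient to judge both tasks by mutual information. This criterion has a long history in the design of deterministic radar waveforms \cite{bell,yang}. A waveform that carries data is random, however, and the sensing mutual information (SMI) then becomes the expected log-determinant of a random matrix \cite{liu}.

For Gaussian signals, Xie \emph{et al.} \cite[Proposition 1]{xie} approximated this expectation in closed form. They split the SMI into $K$ receive modes and applied a theorem of Hachem \emph{et al.} \cite[Theorem 1]{hachem} to each mode. That theorem confirms a replica computation \cite{moustakas}, and its fixed-point equation goes back to \cite{mp}. Its proof, the simplest we know that reaches the required accuracy, has three stages. Integration by parts gives an approximate equation for the mean resolvent. The Poincar\'e--Nash inequality bounds the covariances left in that equation. A stability analysis then compares its solution with the exact fixed point. Recent work on general Gaussian channels follows the same plan \cite{zhuang}. For the Gaussian unitary ensemble, exact error formulas have also been obtained from a differential equation for the eigenvalue density \cite{ht} and from free probability \cite{parraud}.

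This paper has two aims: 1) to prove the approximation by integration by parts alone; and 2) to make its remainder explicit. For the first, we weight the integration by parts by the reciprocal of a secant slope of the fixed-point equation, evaluated at the \emph{random} resolvent trace. The bias of the trace then appears exactly, with no covariance to estimate and no perturbed equation to solve. For the second, we bound this exact expression term by term. With $N_S\geq K$ frames and bounded spectral norms, the error is $\mathcal{O}(1/N_S)$ in each mode, which is what the argument of \cite{xie} establishes. If the total transmit power is also bounded, as in the precoder design of \cite{xie}, the error of the whole sum is $\mathcal{O}(1/N_S)$, as stated there. We also show that bounded spectral norms alone do not suffice for the latter statement.

Several ingredients are borrowed. Integration by parts for resolvents is classical \cite{kkp}, and we integrate over the signal-to-noise ratio (SNR) as in \cite{hachem}. Weights that depend on the resolvent occur in the recursive moment estimates of \cite{lee,he}, where they control moments of the defect in a fixed-point equation. Choosing a test function so that an identity returns the desired error is the principle of Stein's method \cite{stein}, which was applied to mean-field fixed points in \cite{ying,gast}. Our contribution is the particular weight, together with the identity and the bounds that it yields.

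Section II fixes the model. Section III states the approximation, an SNR-independent bound for $N_S>K$, and a lower bound at low SNR. Section IV concludes. The entire proof of the approximation is in Appendix A, and the other two appendices treat only the complementary bounds.

\section{System Model}

We use the model of \cite{xie}. A transmitter with $N_T$ antennas illuminates $K$ targets during $N_S\geq K$ frames, and a receiver with $N_R$ antennas observes
\begin{equation}
\mathbf{Y}=\mathbf{H}\mathbf{F}\mathbf{S}+\mathbf{N}.
\end{equation}
The precoder $\mathbf{F}\in\mathbb{C}^{N_T\times K}$ is deterministic, and the total transmit power is $\|\mathbf{F}\|_F^2$. The signal $\mathbf{S}\in\mathbb{C}^{K\times N_S}$ has independent $\mathcal{CN}(0,1/N_S)$ entries, and the noise $\mathbf{N}$ has independent $\mathcal{CN}(0,\sigma_N^2)$ entries. The target response $\mathbf{h}=\mathrm{vec}(\mathbf{H}^\HH)$ has law $\mathcal{CN}(\mathbf{0},\mathbf{R}_R\otimes\mathbf{R}_T)$, where $\mathbf{R}_R$ and $\mathbf{R}_T$ are positive semidefinite of rank at most $K$. The matrices $\mathbf{H}$, $\mathbf{S}$ and $\mathbf{N}$ are independent. Put
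\begin{equation}
\mathbf{T}\triangleq\mathbf{R}_T^{\frac12}\mathbf{F}\mathbf{F}^\HH\mathbf{R}_T^{\frac12},
\qquad
\mathbf{G}\triangleq\sigma_N^{-2}\mathbf{R}_R\otimes\mathbf{T}.
\end{equation}
Let $\lambda_{R,1},\dots,\lambda_{R,K}$ be the nonzero eigenvalues of $\sigma_N^{-2}\mathbf{R}_R$, padded with zeros if necessary. Logarithms are natural. For matrices, $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the determinant, the spectral norm and the Frobenius norm.

\section{Sensing Mutual Information}

The SMI is the mutual information between $\mathbf{h}$ and $\mathbf{Y}$ given $\mathbf{S}$, namely
\begin{equation}
I_G=\E\log\left|\mathbf{I}+\sigma_N^{-2}\mathbf{R}_R\otimes
\mathbf{R}_T^{\frac12}\mathbf{F}\mathbf{S}\mathbf{S}^\HH\mathbf{F}^\HH\mathbf{R}_T^{\frac12}\right|.
\end{equation}
Diagonalizing $\mathbf{R}_R$ and using $|\mathbf{I}+\mathbf{A}\mathbf{B}|=|\mathbf{I}+\mathbf{B}\mathbf{A}|$ gives $I_G=\sum_{j=1}^K J(\lambda_{R,j})$, where
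\begin{equation}
J(\rho)\triangleq\E\log|\mathbf{I}+\rho\mathbf{W}|,
\quad
\mathbf{W}\triangleq\mathbf{S}^\HH\mathbf{F}^\HH\mathbf{R}_T\mathbf{F}\mathbf{S}.
\end{equation}

\subsection{Approximation of SMI}

The approximation of the $j$th mode in \cite{xie} is $\bar\varrho_j(\mathbf{F})=V(\lambda_{R,j})$, where
\begin{equation}\label{V}
\begin{split}
V(\rho)\triangleq{}&\log\left|\mathbf{I}+\frac{\rho}{1+\rho\delta}\mathbf{T}\right|\\
&+N_S\log(1+\rho\delta)-N_S\frac{\rho\delta}{1+\rho\delta},
\end{split}
\end{equation}
and $\delta=\delta(\rho)\geq0$ solves
\begin{equation}\label{fix}
\delta=\frac{1}{N_S}\tr\left[\mathbf{T}\left(\mathbf{I}+\frac{\rho}{1+\rho\delta}\mathbf{T}\right)^{-1}\right].
\end{equation}

\begin{proposition}\label{main}
Let $N_S\geq K$. For every $\rho\geq0$, equation \eqref{fix} has exactly one nonnegative solution, and
\begin{equation}\label{mode}
|J(\rho)-V(\rho)|\leq\frac{\rho^3\tr(\mathbf{T}^3)}{3N_S^2}.
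\end{equation}
Consequently,
\begin{equation}\label{total}
\Big|I_G-\sum_{j=1}^K\bar\varrho_j(\mathbf{F})\Big|\leq\frac{\tr(\mathbf{G}^3)}{3N_S^2}.
\end{equation}
In particular, suppose that
\begin{equation}\label{norm}
\|\mathbf{F}\|_F^2\leq P,\qquad
\sigma_N^{-2}\|\mathbf{R}_R\|\|\mathbf{R}_T\|\leq\gamma
\end{equation}
for constants $P$ and $\gamma$. Then, as $N_S,K\to\infty$ with $N_S/K=c$,
\begin{equation}\label{asym}
I_G=\sum_{j=1}^K\bar\varrho_j(\mathbf{F})+\mathcal{O}\left(\frac1{N_S}\right),
\end{equation}
and the remainder is at most $(\gamma P)^3/(3cN_S)$ in absolute value.
\end{proposition}

\emph{Proof:} See Appendix \ref{appA}. \hfill$\blacksquare$

Equation \eqref{asym} is the conclusion of \cite[Proposition 1]{xie}. That proposition lists no boundedness assumptions, although the power constraint in \eqref{norm} is imposed later, in \cite[Eq.~(14)]{xie}. By \eqref{total}, condition \eqref{norm} can be relaxed to $\tr(\mathbf{G}^3)=\mathcal{O}(N_S)$. Section III-C shows that it cannot simply be dropped.

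The estimate that \cite{xie} takes from \cite{hachem} is $J(\rho)-V(\rho)=\mathcal{O}(1/N_S)$ for fixed $\rho$ and bounded $\|\mathbf{T}\|$. This follows from \eqref{mode} without any power constraint, since $\tr(\mathbf{T}^3)\leq K\|\mathbf{T}\|^3$. We also do not need $\tr(\mathbf{T})/N_S$ to stay away from zero, as assumed in \cite{hachem}. That assumption fails when the transmit power and $\|\mathbf{R}_T\|$ are bounded. On the other hand, the theorem of \cite{hachem} allows correlation between frames, which is absent from the present model and is not treated here.

\subsection{Effect of the SNR}

The bound \eqref{mode} grows with the SNR. When there are more frames than targets, the same identity gives a bound that depends only on the dimensions.

\begin{proposition}\label{uniform}
If $N_S>K$, then for all $\rho\geq0$, $\mathbf{R}_T$ and $\mathbf{F}$,
\begin{equation}\label{unif}
|J(\rho)-V(\rho)|\leq\frac{K}{2(N_S-K)^2}.
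\end{equation}
\end{proposition}

\emph{Proof:} See Appendix \ref{appB}. \hfill$\blacksquare$

Thus, for fixed $c>1$, each mode has error $\mathcal{O}(1/N_S)$ with no normalization at all. The bound also accounts for the accuracy observed in \cite{xie} for small systems. For $K=7$ and $N_S=32$, the total error is at most $49/1250<0.04$ nats, for every SNR and every precoder.

\subsection{Lower bound of the error}

At low SNR, the bound \eqref{total} is nearly an equality.

\begin{proposition}\label{lower}
If $N_S\geq K$ and $\|\mathbf{G}\|\leq1/10$, then
\begin{equation}\label{low}
I_G-\sum_{j=1}^K\bar\varrho_j(\mathbf{F})\geq
\big(1-10\|\mathbf{G}\|\big)\frac{\tr(\mathbf{G}^3)}{3N_S^2}.
\end{equation}
\end{proposition}

\emph{Proof:} See Appendix \ref{appC}. \hfill$\blacksquare$

Letting $\|\mathbf{G}\|\to0$ shows that the constant $1/3$ in \eqref{total} is optimal. Moreover, in the range $\|\mathbf{G}\|\leq1/20$, the expansion \eqref{asym} holds if and only if $\tr(\mathbf{G}^3)=\mathcal{O}(N_S)$.

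For example, take $N_T=N_R=K$, $\mathbf{F}=\mathbf{R}_T=\mathbf{I}_K$ and $\mathbf{R}_R=\sigma_N^2\mathbf{I}_K/20$. All spectral norms are bounded, but the transmit power equals $K$. By \eqref{low}, the error is at least $1/(48000c^2)$ for every $K$, because $K$ errors of order $1/N_S$ accumulate. Hence \cite[Proposition 1]{xie} would be false if it were read as assuming only bounded spectral norms.

\section{Conclusion}

A single weighted integration by parts bounds the error of the closed-form SMI approximation by $\tr(\mathbf{G}^3)/(3N_S^2)$ for complex Gaussian signals with $N_S\geq K$. Under the normalization \eqref{norm}, this is the remainder $\mathcal{O}(1/N_S)$ stated in \cite{xie}. Because the underlying identity is exact, it also gives an SNR-independent bound when $N_S>K$ and a matching lower bound at low SNR.

\appendices
\section{Proof of Proposition \ref{main}}\label{appA}

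Write $n=N_S$, and let the indices $i,k$ run from $1$ to $K$. Let $\lambda_{T,i}$ and $\mathbf{p}_i$ be the eigenvalues and orthonormal eigenvectors of $\mathbf{F}^\HH\mathbf{R}_T\mathbf{F}$, which has the same nonzero eigenvalues as $\mathbf{T}$. For $\rho=0$, equation \eqref{fix} is explicit and $J(0)=V(0)=0$. For $\rho>0$, put
\[
t_i=\rho\lambda_{T,i},\qquad \mathbf{z}_i=\sqrt{t_i}\,\mathbf{S}^\HH\mathbf{p}_i.
\]
The vectors $\mathbf{z}_i\sim\mathcal{CN}(\mathbf{0},\frac{t_i}{n}\mathbf{I}_n)$ are independent, and $\rho\mathbf{W}=\sum_i\mathbf{z}_i\mathbf{z}_i^\HH$. Define
\begin{gather*}
\mathbf{Q}=(\mathbf{I}_n+\rho\mathbf{W})^{-1},\qquad m=\tfrac1n\tr\mathbf{Q}\in(0,1],\\
q_i=\mathbf{z}_i^\HH\mathbf{Q}\mathbf{z}_i,\qquad r_i=\mathbf{z}_i^\HH\mathbf{Q}^3\mathbf{z}_i.
\end{gather*}
From $\rho\mathbf{W}\mathbf{Q}=\mathbf{I}-\mathbf{Q}$ and $\mathbf{Q}^3\preceq\mathbf{Q}\preceq(\mathbf{I}+\mathbf{z}_i\mathbf{z}_i^\HH)^{-1}$, we get
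\begin{equation}\label{basic}
\sum_i q_i=n(1-m),\qquad 0\leq r_i\leq\frac{\|\mathbf{z}_i\|^2}{1+\|\mathbf{z}_i\|^2}.
\end{equation}

\begin{lemma}\label{ibp}
For every $f\in C^1[0,1]$ and every $i$,
\begin{equation}\label{ibpeq}
\E\big[f(m)\big((1+t_im)q_i-t_im\big)\big]=-\frac{t_i}{n^2}\E[f'(m)r_i].
\end{equation}
\end{lemma}

\emph{Proof:} Both sides vanish if $t_i=0$, so let $t_i>0$. Let $\partial_\ell$ be the Wirtinger derivative in the $\ell$th entry $z_{i\ell}$ of $\mathbf{z}_i$, so that $\partial_\ell\mathbf{z}_i=\mathbf{e}_\ell$ and $\partial_\ell\mathbf{z}_i^\HH=\mathbf{0}$. The density $p\propto e^{-n\|\mathbf{z}_i\|^2/t_i}$ satisfies $\bar z_{i\ell}\,p=-\frac{t_i}{n}\partial_\ell p$. The vector $\mathbf{v}=f(m)\mathbf{Q}\mathbf{z}_i$ and its first derivatives grow at most polynomially, so integration by parts gives
\begin{equation}\label{gauss}
\E[f(m)q_i]=\E[\mathbf{z}_i^\HH\mathbf{v}]=\frac{t_i}{n}\,\E\sum_{\ell=1}^n\partial_\ell v_\ell.
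\end{equation}
Since $\partial_\ell\mathbf{Q}=-\mathbf{Q}\mathbf{e}_\ell\mathbf{z}_i^\HH\mathbf{Q}$, we have
\[
\partial_\ell(\mathbf{Q}\mathbf{z}_i)_\ell=Q_{\ell\ell}(1-q_i),\qquad
\partial_\ell m=-\tfrac1n\mathbf{z}_i^\HH\mathbf{Q}^2\mathbf{e}_\ell.
\]
Hence $\sum_\ell\partial_\ell v_\ell=nm(1-q_i)f(m)-\frac1n f'(m)r_i$. Inserting this in \eqref{gauss} gives \eqref{ibpeq}. \hfill$\blacksquare$

\emph{1) The fixed point.} For $x\in[0,1]$, let
\[
a_i(x)=\frac{t_i}{1+t_ix},\qquad \phi(x)=x+\frac xn\sum_i a_i(x).
\]
The substitution $u=1/(1+\rho\delta)$ maps $\delta\geq0$ bijectively to $u\in(0,1]$. Multiplied by $\rho u$, equation \eqref{fix} becomes $\phi(u)=1$. This has exactly one root, because $\phi(0)=0$, $\phi(1)\geq1$ and $\phi'\geq1$. By the implicit function theorem, the root is smooth in $\rho\geq0$. Now \eqref{V} reads
\[
V(\rho)=\sum_i\log(1+t_iu)+n(u-1-\log u).
\]
The partial derivative of the right side in $u$ is $n(\phi(u)-1)/u=0$. Therefore $\rho V'(\rho)=\sum_i ua_i(u)=n(1-u)$. Also $\rho J'(\rho)=\E\tr(\rho\mathbf{W}\mathbf{Q})=n\E[1-m]$, where differentiation under the expectation is justified by $0\leq\tr(\mathbf{W}\mathbf{Q})\leq\tr\mathbf{W}$. Thus
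\begin{equation}\label{deriv}
\rho\,(J-V)'(\rho)=n\,\E[u-m].
\end{equation}

\emph{2) The weight.} We have $1-\phi(x)=(u-x)D(x)$, where
\[
D(x)=1+\frac1n\sum_k\frac{a_k(x)}{1+t_ku}\geq1
\]
is the secant slope of $\phi$ between $x$ and $u$. By \eqref{basic}, every realization of $\mathbf{S}$ satisfies
\[
\sum_i\frac{(1+t_im)q_i-t_im}{(1+t_im)D(m)}
=\frac{n(1-\phi(m))}{D(m)}=n(u-m).
\]
Apply Lemma \ref{ibp} to the $i$th term on the left, with the weight $f(x)=1/((1+t_ix)D(x))$. Together with \eqref{deriv}, this gives the exact identity
\begin{equation}\label{exact}
\boxed{\ \rho\,(J-V)'(\rho)=\frac1{n^2}\sum_i\E[g_i(m)\,r_i],\ }
\end{equation}
where $g_i=-(a_i/D)'$. Since $a_i'=-a_i^2$,
\begin{equation}\label{g}
g_i=\frac{a_i^2}{D}-\frac{a_i}{D^2}\cdot\frac1n\sum_k\frac{a_k^2}{1+t_ku}.
\end{equation}

\emph{3) The bound.} From $0\leq a_i\leq t_i$ and $D\geq1$, we get $-\frac{t_i}{n}\sum_k t_k^2\leq g_i\leq t_i^2$. By \eqref{basic}, $0\leq r_i\leq1$ and $\E r_i\leq\E\|\mathbf{z}_i\|^2=t_i$. Hence
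\[
-\frac1n\sum_{i,k}t_it_k^2\leq\sum_i\E[g_i(m)r_i]\leq\sum_i t_i^3.
\]
The left side is at least $-\sum_i t_i^3$, because $3t_it_k^2\leq t_i^3+2t_k^3$ and $K\leq n$. So \eqref{exact} yields
\[
|(J-V)'(\rho)|\leq\rho^2\tr(\mathbf{T}^3)/n^2.
\]
Integrating from $0$ proves \eqref{mode}, and summing over $\rho=\lambda_{R,j}$ proves \eqref{total}. Finally, $\tr(\mathbf{T}^3)\leq(\tr\mathbf{T})^3\leq\|\mathbf{R}_T\|^3\|\mathbf{F}\|_F^6$. Under \eqref{norm} we therefore have $\tr(\mathbf{G}^3)\leq K(\gamma P)^3$, which gives \eqref{asym} with the stated constant.

\section{Proof of Proposition \ref{uniform}}\label{appB}

For $x\in(0,1]$ we have $a_k(x)\leq1/x$, and so
\[
\frac1n\sum_k\frac{a_k(x)^2}{1+t_ku}\leq\frac{D(x)}{x}.
\]
Thus \eqref{g} is a difference of two numbers in $[0,x^{-2}]$, and $|g_i(x)|\leq x^{-2}$. Since $\mathbf{W}$ has rank at most $K$, we have $m\geq(n-K)/n$. Moreover, $\sum_i r_i=\rho\tr(\mathbf{W}\mathbf{Q}^3)$. Hence \eqref{exact} gives
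\[
|(J-V)'(\rho)|\leq\frac{\E\tr\big[\mathbf{W}(\mathbf{I}+\rho\mathbf{W})^{-3}\big]}{(n-K)^2}.
\]
Each nonzero eigenvalue $\omega$ of $\mathbf{W}$ satisfies $\int_0^\infty\omega(1+\rho\omega)^{-3}\,d\rho=1/2$. There are at most $K$ of them, so integration proves \eqref{unif}.

\section{Proof of Proposition \ref{lower}}\label{appC}

Let $\tau=\|\mathbf{G}\|\leq1/10$ and $0<\rho\leq\max_j\lambda_{R,j}$, so that $t_i\leq\tau$ for all $i$. We use the inequality $(1+x)^{-3}\geq1-3x$, valid for $x\geq0$, twice. First, $a_i\geq t_i/(1+\tau)$ and $D\leq1+\tau$ on $[0,1]$, so \eqref{g} gives
\[
g_i\geq(1-3\tau)t_i^2-\frac{t_i}{n}\sum_k t_k^2.
\]
Second, $\mathbf{Q}^3\succeq\mathbf{I}-3\sum_k\mathbf{z}_k\mathbf{z}_k^\HH$. Since $\E\|\mathbf{z}_i\|^4=t_i^2(1+1/n)$ and $\E|\mathbf{z}_i^\HH\mathbf{z}_k|^2=t_it_k/n$ for $k\neq i$, it follows that
\[
t_i\geq\E r_i\geq t_i-3t_i^2-\frac{3t_i}{n}\sum_k t_k\geq(1-6\tau)t_i.
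\]
Combining the two estimates,
\begin{align*}
\sum_i\E[g_i(m)r_i]&\geq(1-9\tau)\sum_i t_i^3-\frac1n\Big(\sum_i t_i^2\Big)^2\\
&\geq(1-10\tau)\sum_i t_i^3.
\end{align*}
The last step uses $(\sum_i t_i^2)^2\leq\sum_i t_i\sum_i t_i^3\leq n\tau\sum_i t_i^3$. Insert this in \eqref{exact}, divide by $\rho$, integrate from $0$ to $\lambda_{R,j}$, and sum over $j$ to obtain \eqref{low}.

\end{document}
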